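# When Bundling Turns Informational Complements into Substitutes

Claude

*Autonomous unpublished manuscript*

## Abstract

Some signals are complements under every scoring rule, so a prediction market on a single question cannot always be designed for substitutability. We study markets that trade $k$ independent copies of a question under one joint scoring rule. Outcomes, signals and trading orders are finite, rules are bounded and strictly proper, and the information structure satisfies a generic regularity condition. We measure *delay* by the expected total variation distance between the price and the posterior given the signals of all traders so far, taken at each new trader's arrival and at the close.

First, we prove a zero–one law governed by an intrinsic mutual information $J$. If $J>0$, an explicit rule that does not depend on the prior has delay $e^{-\Omega(k)}$ in every equilibrium of every trading order. This covers every regular structure with independent signals, including majority and the exclusive-or of biased bits. If $J=0$, every rule has, for some order, arbitrarily precise approximate equilibria with delay $1-e^{-\Omega(k)}$.

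Second, we give conditions for zero delay. With at least three outcomes and signal sets of equal size, almost every structure has a bundle and a prior-dependent rule for which honest trading is a Nash equilibrium and every Nash equilibrium has zero delay.

Third, for structures with distinct posteriors, we characterize when a bundle can be made strong substitutes. We also exhibit universal complements whose bundles are strong substitutes under a suitable rule.

# Chapter 1. Introduction

A prediction market pays traders for improving a public forecast. A trader who will trade again must weigh today's payment against the help that her trade gives to others. If her signal makes theirs more valuable, she has a reason to withhold it or to bluff. Chen and Waggoner (2016) formalized this tradeoff: traders rush to reveal *informational substitutes* and delay revealing *informational complements*.

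The designer chooses the scoring rule, so it is natural to ask for a rule that makes the signals substitutes. Chen and Waggoner describe design for immediate aggregation as something of a holy grail, and show that it can be impossible. Anunrojwong (2018) writes the design problem as a linear program and studies *universal complements*, which are complements under every rule. His computations show how restrictive the problem is. For five independent bits with mean $1/3$, he finds that only 10 of the 64 symmetric Boolean outcomes admit a nontrivial design.

These results concern one question in isolation. Often the same people hold information about many similar questions, such as the success of each product in a portfolio. The designer can then run one combinatorial market on the whole bundle. Adding the scores of the separate questions does not help, since it only multiplies every value of information by the number of questions. The logarithmic rule has the same property.

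Suppose instead that the uncertainty of the bundle is the *product* of the uncertainties of its questions. A trader who knows a little about every question then collects nearly all of the remaining subsidy. Whatever she leaves behind, the next trader takes. This should make her rush, unless she can release information in a way that renders the next trader's signal useless. We call such a release a *mask*. We show that, for regular structures and large bundles, masks are the only obstacle.

## 1.1 Overview and Contribution

Chapter 2 sets up the model. We assume throughout that the structure is *regular*: all signal profiles are possible, every signal matters, and honest reports reveal what is relevant in a signal. Almost every structure is regular.

Chapter 3 defines masks and the *intrinsic information* $J(P)$ of a structure $P$. This is the least information about the outcome that a trader retains after some others reveal their signals and one more reveals an adversarial garbling of hers. Our main result is the following.

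**Zero–one law** (Theorems 3.3 and 4.7). *Let $P$ be regular. If $J(P)>0$, a prior-free rule on $k$ copies of $P$ has worst-case equilibrium delay $e^{-\Omega(k)}$. If $J(P)=0$, every bounded strictly proper rule has worst-case equilibrium delay $1-e^{-\Omega(k)}$.*

The worst case is over all finite trading orders and over $\varepsilon$-Nash equilibria as $\varepsilon\to0$. Traders may lie, randomize, and correlate their behavior across questions. Regular structures with independent signals always have $J(P)>0$.

If there are no masks at all, a prior-dependent rule on a large bundle has delay exactly zero (Theorem 4.8). With $d$ outcomes and $s_i$ values of signal $i$, almost every structure is of this kind when
$$(d-1)(s_i-1)\ge s_m\quad\text{for all } i\ne m.$$
When this inequality fails, a nonempty open set of structures has $J(P)=0$ (Theorem 3.5). Theorem 4.9 gives the corresponding characterization for strong substitutes, assuming distinct posteriors. Chapter 5 discusses limitations.

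## 1.2 Related Work

The closest works are Chen and Waggoner (2016) and Anunrojwong (2018), which pose the design problem. For the logarithmic rule, Chen et al. (2010) and Gao et al. (2013) show that conditionally independent signals lead to rushing and independent signals to delay. Ostrovsky (2012) proves eventual aggregation for separable securities. Discounting later trades is an established remedy for delay (Chen et al., 2010; Ban, 2018). It changes the scoring rule over time. We keep the market of Hanson (2003), with one rule for every trade and every order.

Kong and Schoenebeck (2018) and Anunrojwong et al. (2019) analyze the Alice–Bob–Alice market through optimal garblings. Our Lemma 3.2 is a version of the latter's equivalence theorem, proved by the convexification argument of Aumann and Maschler (1995). Adding up the payoffs that traders can guarantee is also an idea from the literature on substitutes.

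Linking independent problems relaxes incentive constraints in mechanism design (Jackson and Sonnenschein, 2007) and peer prediction (Dasgupta and Ghosh, 2013). Mu et al. (2021) compare repeated experiments through Rényi divergences. Our rules belong to, or modify, the pseudospherical family (Jose et al., 2008), and their uncertainty measure is the one in Arikan's (1996) work on guessing. Tensorization by Minkowski's inequality is standard in hypercontractivity (Beckner, 1975). Intrinsic information was introduced by Maurer and Wolf (1999) for secret-key agreement. To our knowledge, its role in market design and the results on bundled markets are new.

# Chapter 2. Definitions and Background

## 2.1 Information Structures and Bundles

An *information structure* $P$ is a commonly known law of $(E,A_1,\dots,A_n)$, with $n\ge2$. The outcome $E$ has $d\ge2$ possible values. Trader $i$ observes $A_i$, which has $s_i\ge 2$ possible values. For $S\subseteq[n]$, let $p_{a_S}$ be the law of $E$ given $A_S=a_S$. We call these laws the *subset posteriors*.

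Write $a_S\equiv a'_S$ if the two values induce the same law of $(E,A_{[n]\setminus S})$. Equivalent values remain equivalent when the same value of another signal is appended to both.

**Definition 2.1.** $P$ is *regular* if the following hold.

- **(R1)** Every signal profile has positive probability.
- **(R2)** For every $i$, some two profiles that differ only in coordinate $i$ have different posteriors.
- **(R3)** If $z$ is a value of $A_C$, $x$ and $x'$ are values of $A_m$ with $m\notin C$, and $p_{z,x}=p_{z,x'}$, then $(z,x)\equiv(z,x')$.

$P$ is *separated* if (R1) holds and $(S,a_S)\mapsto p_{a_S}$ is injective.

Separated structures are regular. Condition (R3) weakens the usual distinguishability assumption. The outcome is allowed to be a function of the signals.

The *bundle* $P^k$ consists of $k$ independent copies of $P$, with trader $i$ observing her signal in every copy. It has $N=d^k$ outcomes. Its subset posteriors are products, and equivalence holds coordinate by coordinate. Hence $P^k$ is regular or separated whenever $P$ is. We use the same letters $E,A_i$ for the bundle.

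## 2.2 Scoring Rules and Substitutes

We write scores as losses. A *rule* assigns a loss vector $L_r$, indexed by outcomes, to each reported distribution $r$. Every rule in this paper is bounded, Borel, and strictly proper:
$$\langle L_r,q\rangle>\langle L_q,q\rangle\quad\text{for } r\ne q.$$
The expected score function is $G(q)=-\langle L_q,q\rangle$. A signal $U$ with posterior $p_U$ has value $\mathcal V(U)=\mathbb E\,G(p_U)$.

**Definition 2.2** (Chen and Waggoner, 2016, Definitions 2.2.2 and 2.2.3 of the 2017 version). Signals are *weak substitutes* if $S\mapsto\mathcal V(A_S)$ is submodular. They are *strong substitutes* if, for all disjoint $S,T$ and every garbling $U$ of $A_S$,
$$\mathcal V(U,A_T)-\mathcal V(U)\ \ge\ \mathcal V(A_S,A_T)-\mathcal V(A_S).\tag{2.1}$$

Signals are *universal complements* if $S\mapsto\mathcal V(A_S)$ is supermodular for every convex $G$.

## 2.3 Market Games and Delay

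A market has an opening price $r^0$ and a *trading order*, which is any finite sequence of traders. A trader who moves the price from $r$ to $r'$ earns $L_r(E)-L_{r'}(E)$. Her reports are Borel functions of her signal, the public history, and private randomness. In an *$\varepsilon$-equilibrium*, no trader can raise her ex ante expected payoff by more than $\varepsilon$.

Number the participating traders $1,\dots,n'$ by first arrival. Let $r^m$ be the price just before trader $m+1$ first trades, and let $r^{n'}$ be the closing price.

**Definition 2.3.** The *delay* of a strategy profile is
$$\max_{1\le m\le n'}\ \mathbb E\,\mathrm{TV}\big(r^m,p_{A_{\le m}}\big),$$
where TV is total variation distance. A profile with delay zero is *all-rush*. For a rule $L$, let
$$\mathrm{Del}(L)=\sup_{\text{orders},\,r^0}\ \lim_{\varepsilon\downarrow0}\ \sup_{\varepsilon\text{-equilibria}}\text{delay}.$$

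Thus $\mathrm{Del}(L)$ bounds the delay of every Nash equilibrium, and hence of every perfect Bayesian equilibrium.

The definition is not vacuous, because $\varepsilon$-equilibria exist for every $\varepsilon>0$. To see this, choose finitely many reports whose loss vectors form a $\delta$-net in the supremum norm. Take a Nash equilibrium of the resulting finite game, and let traders treat any other report as its representative in the net. With $T$ trades, this is a $2T\delta$-equilibrium.

# Chapter 3. Masks and Intrinsic Information

In this chapter we identify the obstacle that survives bundling, and determine how common it is.

## 3.1 Definitions

A *splitting* of a distribution $\pi$ is a finite convex combination $\pi=\sum_u\omega_u\mu_u$ of distributions. Splittings correspond to garblings, with $\mu_u$ the posterior after message $u$.

For a continuous function $\varphi$ on a simplex, let $\operatorname{vex}\varphi(\pi)$ be the minimum of $\sum_u\omega_u\varphi(\mu_u)$ over splittings. The minimum is attained, by Carathéodory's theorem. If $\pi$ is interior, there is a *supporting vector* $\kappa$ with $\langle\kappa,\mu\rangle\le\varphi(\mu)$ for all $\mu$ and $\langle\kappa,\pi\rangle=\operatorname{vex}\varphi(\pi)$.

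A *triple* $(C,m,i)$ consists of a set $C$ of traders and distinct traders $m,i\notin C$. We write $z,x,y$ for values of $A_C,A_m,A_i$, and $\pi_z$ for the law of $A_m$ given $z$. For a distribution $\mu$ on the values of $A_m$, put
$$P^{z,\mu}(e,y)=\sum_x\mu(x)P(e,y\mid z,x).$$
Let $I_z(\mu)$ be the mutual information of $E$ and $A_i$ under this law, in nats.

**Definition 3.1.** The distribution $\mu$ is a *mask* at $z$ if $I_z(\mu)=0$. The structure is *mask-free* if no triple has a mask at any $z$. Its *intrinsic information* is
$$J(P)=\min_{(C,m,i)}\sum_zP(z)\operatorname{vex}I_z(\pi_z)=\min_{(C,m,i)}\min_U I(E;A_i\mid A_C,U),$$
where $U$ ranges over garblings of $(A_C,A_m)$.

So $J(P)=0$ means that some trader can arrange for *every* message she sends to be a mask.

## 3.2 Masks Force Delay

Fix a rule and a triple. Let $\varphi_z(\mu)$ be the expected score gained by learning $A_i$ when $(E,A_i)\sim P^{z,\mu}$. This function is continuous and nonnegative. By strict properness it vanishes exactly at masks.

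**Lemma 3.2.** *Let $P$ be regular. For each $z$ choose a splitting attaining $\operatorname{vex}\varphi_z(\pi_z)$, making the same choice for equivalent $z$. Consider the order in which the members of $C$ trade once each, followed by $m,i,m$. For every $\varepsilon>0$ it has an $\varepsilon$-equilibrium in which $m$ draws $u$ from this splitting and first reports the $E$-marginal of $P^{z,\mu_u}$.*

The proof is in Appendix A.1.

**Theorem 3.3.**

1. *If $P$ is regular and $J(P)=0$, there is $b<1$ such that $\mathrm{Del}(L)\ge1-b^k$ for every $k$ and every rule $L$ on $P^k$.*
2. *If $P$ is separated and has a mask, then $\mathrm{Del}(L)>0$ for every $k$ and every rule $L$ on $P^k$.*

*Proof.* (1) For some triple, each $\pi_z$ splits into masks $\mu_u$. Choose the same splitting for equivalent $z$. Let $r$ be the corresponding report on one question.

We claim that $r\ne p_{A_C,A_m}$ with positive probability. Otherwise all $x$ in the support of each $\mu_u$ have the same posterior $p_{z,x}$. By (R3) they are equivalent, so $P(\cdot,\cdot\mid z,x)=P^{z,\mu_u}$ is a product law. Then $p_{z,x,y}$ never depends on $y$. Applying (R3) again contradicts (R2). Therefore
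$$b:=\mathbb E\sum_e\sqrt{r(e)\,p_{A_C,A_m}(e)}<1.$$

In the bundle, use this splitting independently on every question. Products of masks are masks, so the resulting splitting has value zero and is optimal for every rule. Lemma 3.2, applied to $P^k$, makes it part of an $\varepsilon$-equilibrium for every $\varepsilon>0$. We have $1-\mathrm{TV}(p,q)\le\sum_e\sqrt{p(e)q(e)}$, and the right side is multiplicative over products. So the delay is at least $1-b^k$.

(2) The $k$-th power of a mask is a mask of $P^k$, at some value $z$. Since $P^k$ is separated, $\varphi_z$ is positive at every point mass. The fully revealing splitting of $\pi_z$ is therefore strictly improved by moving a small amount of probability to the mask. An optimal splitting must then pool two values of $A_m$, and these have different posteriors. Lemma 3.2 gives $\varepsilon$-equilibria whose delay is bounded below by a positive number independent of $\varepsilon$. □

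## 3.3 Which Structures Have Masks

**Proposition 3.4.** *If $P$ is regular and its signals are independent, then $J(P)>0$.*

*Proof.* The signal $A_i$ is independent of $(A_C,U)$. If also $I(E;A_i\mid A_C,U)=0$, then $A_i$ is independent of $E$. By (R3) all its values are equivalent, which contradicts (R2). □

The proposition covers every monotone Boolean function of independent nonconstant bits that depends on all of them. Indeed, for such a function $p_{z,0}=p_{z,1}$ forces the two restrictions of the function to coincide, which gives (R3). It also covers the exclusive-or of independent nonconstant bits none of which is fair, since then $p_{z,0}\ne p_{z,1}$ always.

**Theorem 3.5.** *Fix $d,s_1,\dots,s_n$. Lebesgue-almost every structure is separated. If $(d-1)(s_i-1)\ge s_m$ for all $i\ne m$, almost every structure is also mask-free. Otherwise, a nonempty open set of structures has $J(P)=0$.*

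A mask solves $(d-1)(s_i-1)$ equations in $s_m-1$ unknowns. Appendix A.2 turns this count into a proof.

**Example 3.6** (Mask-free universal complements). Let $A_1,A_2\in\mathbb Z_3$. Each equal pair has probability $1/6$, each unequal pair has probability $1/12$, and $E=A_1+A_2$. This structure is regular.

The prior $p$ of $E$ is uniform, and a single signal $x$ gives the posterior $\frac14\delta_{2x}+\frac34p$. For every convex $G$, each signal alone therefore yields at most a quarter of the gain from both. The signals are universal complements, strictly so under every strictly proper rule.

Suppose $\mu$ were a mask. Then $P^\mu(e,y)$ is a product law. It equals $\mu(e-y)/2$ when $e=2y$, and $\mu(e-y)/4$ otherwise. Both its marginals are positive, so $\mu$ is positive. In a product law, the three entries with $e=2y$ have the same product as the three entries with $e=2y+1$. Here these products are $\frac18\prod_x\mu(x)$ and $\frac1{64}\prod_x\mu(x)$. So there is no mask.

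# Chapter 4. Designing Bundled Markets

We now take the designer's side. Section 4.1 introduces a multiplicative measure of uncertainty. Section 4.2 shows that a new trader can remove almost all of it without trusting the previous trader. Section 4.3 turns this into a bound on all equilibria, which we apply to two rules in Sections 4.4 and 4.5.

## 4.1 A Multiplicative Measure of Uncertainty

For $0<t\le1$ and a nonnegative vector $f$ indexed by outcomes, define
$$R(f)=\Big(\sum_ef(e)^{1/(1+t)}\Big)^{1+t},\qquad K=\Big\{\ell>0:\sum_e\ell(e)^{-1/t}\le1\Big\}.$$
Powers and inequalities of vectors are taken coordinatewise. The set $K$ is closed, convex, and closed under increasing coordinates. Its members satisfy $\ell\ge\mathbf 1$, and it contains $N^t\mathbf 1$.

For a distribution $p$, let $w_p$ be the distribution proportional to $p^{1/(1+t)}$, so that $p=R(p)\,w_p^{1+t}$. For every positive distribution $w$, the inequality $u^t\ge1+t\ln u$ gives
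$$\langle w^{-t},p\rangle=R(p)\sum_ew_p(e)\Big(\frac{w_p(e)}{w(e)}\Big)^t\ge R(p)\big(1+t\,\mathrm{KL}(w_p\|w)\big).\tag{4.1}$$
Every $\ell\in K$ dominates some $w^{-t}$. Letting $w\to w_p$, we obtain
$$R(f)=\inf_{\ell\in K}\langle\ell,f\rangle.\tag{4.2}$$
Thus $R$ is monotone, homogeneous and superadditive, and $1\le R(p)\le N^t$ on distributions.

On a product of outcome sets,
$$R(f)=R\big(e'\mapsto R(f(\cdot,e'))\big).\tag{4.3}$$
In particular, $R$ is multiplicative on products.

Finally, $t^{-1}\ln R(p)$ is the Rényi entropy of order $1/(1+t)$, which decreases to the Shannon entropy $H(p)$ as $t\downarrow0$. Write $|f|=\sum_ef(e)$. By Dini's theorem, for a *single question* and uniformly in $f\neq0$,
$$R(f)=|f|\,\big(1+tH(f/|f|)+o(t)\big).\tag{4.4}$$

Multiplicativity already gives weak substitutes.

**Proposition 4.1.** *If $P$ is separated and $t$ is fixed, then for all large $k$ the signals of $P^k$ are weak substitutes under the convex function $G=-R$.*

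*Proof.* Let $\rho_S=\mathbb E\,R(p_{A_S})$ for one question. In the bundle, $\mathcal V(A_S)=-\rho_S^k$. Since $R$ is strictly concave on the simplex, $\rho_S$ strictly decreases as $S$ grows. Hence $\rho_S^k\ge\rho_{S\cup i}^k+\rho_{S\cup j}^k$ for all $i,j\notin S$ when $k$ is large. This implies submodularity. □

By Theorem 3.3, this is not enough to control equilibria. We need two more properties of $K$.

**Lemma 4.2** (Hedging). *Let $p$ be a distribution, let $0<\gamma\le1/2$, and let $(\ell_j)$ be a nonempty list of at most $n^2$ members of $K$. Then some $\ell\in K$ satisfies $\langle\ell,p\rangle\le(1+2\gamma)R(p)$ and $\ell\le(n^2/\gamma)^t\ell_j$ for all $j$.*

*Proof.* Take $\ell=\big((1-\gamma)w_p+\gamma n^{-2}\sum_j\ell_j^{-1/t}\big)^{-t}$, and use $(1-\gamma)^{-t}\le1+2\gamma$. □

Let $\mathcal F$ be the set of subset posteriors of $P^k$.

**Lemma 4.3** (Separation). *There is $c_0\in(0,1]$ such that, for all sufficiently small $t$ and all $k$, each $\ell\in K$ satisfies $\langle\ell,p\rangle\le(1+c_0t)R(p)$ for at most one $p\in\mathcal F$.*

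*Proof.* Write $\bar p=p/R(p)$. For distinct subset posteriors $p,q$ of one question, (4.4) gives
$$R(\bar p+\bar q)=2\Big(1+t\Big[H\Big(\frac{p+q}2\Big)-\frac{H(p)+H(q)}2\Big]+o(t)\Big).$$
The bracket is positive and there are finitely many pairs. So $R(\bar p+\bar q)>2(1+c_0t)$ for a suitable $c_0$ and all small $t$.

Distinct $p,q\in\mathcal F$ differ in some factor $j$. By (4.3) and superadditivity,
$$R(\bar p+\bar q)\ge R(\bar p_j+\bar q_j)>2(1+c_0t).$$
Now (4.2) gives $\langle\ell,\bar p\rangle+\langle\ell,\bar q\rangle>2(1+c_0t)$. □

## 4.2 Improving a Forecast Without Trusting It

Assume that $P$ is regular and $J(P)>0$, and put $\alpha=J(P)/3$. For each triple and each single-question value $z$, choose a supporting vector $\kappa_z$ for $I_z$ at $\pi_z$. Make the same choice for equivalent $z$.

Call a value $(z,x)$ of $(A_C,A_m)$ in the bundle *good* for the triple if
$$\sum_{j=1}^k\kappa_{z_j}(x_j)\ge2\alpha k.$$
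The summands are independent and bounded, with mean at least $3\alpha$. By Hoeffding's inequality, for every triple the probability of not being good is at most $\beta=e^{-c_1k}$, where $c_1>0$ depends only on $P$.

When $P$ is mask-free, we make a different choice. Let $3\alpha$ be the minimum of $I_z(\mu)$ over all triples, $z$ and $\mu$, which is positive by compactness. Take $\kappa_z=3\alpha\mathbf 1$. Every value is then good, and $\beta=0$.

With either choice, $\langle\kappa_z,\mu\rangle\le I_z(\mu)$ for all distributions $\mu$.

**Lemma 4.4** (Robust update). *The following holds for all sufficiently small $t$ and all $k$. For each triple, each value $z$ of $A_C$, and each $\ell\in K$, there are vectors $\ell^y\in K$, indexed by the values of $A_i$, such that*
$$\mathbb E\big[\ell^{A_i}(E)\mid z,x\big]\le2e^{-\alpha tk}\,\mathbb E\big[\ell(E)\mid z,x\big]$$
*for every $x$ with $(z,x)$ good.*

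The vectors $\ell^y$ do not depend on $x$. Trader $i$ can therefore obtain this improvement even if trader $m$ has lied.

*Proof. Step 1: one question.* We show that, for small $t$, all $z$ and all $\mu\ge0$,
$$\sum_yR\Big(\sum_x\mu(x)e^{t\kappa_z(x)}P(\cdot,y\mid z,x)\Big)\le e^{\alpha t}R\Big(\sum_x\mu(x)P(\cdot\mid z,x)\Big).\tag{4.5}$$
By homogeneity, take $\mu$ to be a distribution, and compute entropies under $P^{z,\mu}$. By (4.4) and uniform continuity of conditional entropy, the left side is
$$1+t\langle\kappa_z,\mu\rangle+tH(E\mid A_i)+o(t).$$
The right side is $1+\alpha t+tH(E)+o(t)$. Both estimates are uniform in $\mu$. Since $\langle\kappa_z,\mu\rangle\le H(E)-H(E\mid A_i)$, (4.5) follows.

*Step 2: $k$ questions.* Let $\lambda\ge0$ be any weights on the bundle values $x$. They need not have product form. For $0\le j\le k$, put
$$f^j_{y_{\le j}}(e)=\sum_x\lambda(x)\prod_{l\le j}e^{t\kappa_{z_l}(x_l)}P(e_l,y_l\mid z_l,x_l)\prod_{l>j}P(e_l\mid z_l,x_l).$$
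Fix $y_{<j}$ and $e_{-j}$. As functions of $e_j$, the vectors $f^j_{y_{\le j}}$ and $f^{j-1}_{y_{<j}}$ have the form of the two sides of (4.5), with a common $\mu$. By (4.3), superadditivity and (4.5),
$$\sum_{y_j}R(f^j_{y_{\le j}})\le R\Big(e_{-j}\mapsto\sum_{y_j}R\big(f^j_{y_{\le j}}(\cdot,e_{-j})\big)\Big)\le e^{\alpha t}R(f^{j-1}_{y_{<j}}).$$
Iterating gives $\sum_yR(f^k_y)\le e^{\alpha tk}R(f^0)$.

If $\lambda$ is supported on good values, the product of exponential weights in $f^k_y$ is at least $e^{2\alpha tk}$. Hence
$$\sum_yR\Big(\sum_x\lambda(x)P(\cdot,y\mid z,x)\Big)\le e^{-\alpha tk}R(f^0)\le e^{-\alpha tk}\sum_x\lambda(x)\langle\ell,p_{z,x}\rangle.\tag{4.6}$$

*Step 3: duality.* Consider vectors indexed by those $x$ for which $(z,x)$ is good. Let $\mathcal Y$ be the set of vectors that dominate $(\mathbb E[\ell^{A_i}(E)\mid z,x])_x$ for some family $(\ell^y)$ in $K$. This set is convex and closed under increasing coordinates.

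Let $\xi_x=2e^{-\alpha tk}\langle\ell,p_{z,x}\rangle>0$. If $\xi\notin\mathcal Y$, there is a nonzero $\lambda\ge0$ with $\langle\lambda,\xi\rangle\le\inf_{\mathcal Y}\langle\lambda,\cdot\rangle$. By (4.2), this infimum is the left side of (4.6). It is therefore at most $\langle\lambda,\xi\rangle/2$, a contradiction. □

From now on, $t\le t_0$, where $t_0\in(0,1]$ is small enough for Lemmas 4.3 and 4.4. We fix one family $(\ell^y)$ for each choice of triple, $z$ and $\ell$.

## 4.3 From Hedging to Equilibria

**Definition 4.5.** Let $0<\eta\le1$, $\Lambda>0$ and $\sigma\ge0$. A rule on $P^k$ with all $L_r\in K$ is *$(\eta,\Lambda,\sigma)$-hedgeable* with benchmark $h:\mathcal F\to(0,\infty)$ if the following hold.

- **(H1)** $\langle L_r,p\rangle\ge h(p)$ for all $r$ and all $p\in\mathcal F$. Say that $r$ *fits* $p$ if $\langle L_r,p\rangle\le(1+\eta)h(p)$. Each $r$ fits at most one $p\in\mathcal F$.
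- **(H2)** For every $p\in\mathcal F$ and every list $(\ell_j)$ of at most $n^2$ members of $K$ that includes $N^t\mathbf 1$, there is a vector $v$ such that
$$\langle v,p\rangle\le h(p)+\sigma,\qquad v\le\Lambda\ell_j\ \text{ for all }j,\qquad\langle L_q,q\rangle\le\langle v,q\rangle\ \text{ for all }q.$$

**Proposition 4.6.** *Suppose $L$ is $(\eta,\Lambda,\sigma)$-hedgeable and*
$$\theta:=4\Lambda e^{-\alpha tk}\le\frac{\eta}{4n}.\tag{4.7}$$
*In every $\varepsilon$-equilibrium of every order, the nonnegative numbers $D_m=\mathbb E[L_{r^m}(E)-h(p_{A_{\le m}})]$ satisfy*
$$\sum_mD_m\le2n\big(\varepsilon+\sigma+n\Lambda N^t\beta\big).$$

*Proof.* Let $\mathcal H_m$ be the public history up to the price $r^m$. It is generated by traders $1,\dots,m$. Given $A_{\le m}$, it is therefore independent of $E$ and the remaining signals.

*Decoding the prices.* Recursively, let $\hat a_m$ be the first value $x$ such that $r^m$ fits $p_{\hat a_{<m},x}$. Use a default value if there is none. Let $Z_m$ be the event that $m$ is the first index with $\hat a_{\le m}\not\equiv A_{\le m}$, and put
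$$X_m=\mathbb E\big[L_{r^m}(E)\mathbf 1_{Z_m}\big].$$

On $Z_m$ we have $A_{\le m}\equiv(\hat a_{<m},A_m)$. If $r^m$ fitted $p_{A_{\le m}}$ there, (H1) would give $p_{\hat a_{\le m}}=p_{\hat a_{<m},A_m}$. Then (R3) would give $\hat a_{\le m}\equiv A_{\le m}$, which is false on $Z_m$. So $r^m$ does not fit $p_{A_{\le m}}$ on $Z_m$. Conditioning on $(\mathcal H_m,A_{\le m})$ yields
$$D_m\ge\frac{\eta}{1+\eta}X_m\ge\frac\eta2X_m.\tag{4.8}$$

*A deviation.* Fix a trader $i$. For each $m<i$, apply Lemma 4.4 to the triple $(\{1,\dots,m-1\},m,i)$, the value $z=\hat a_{<m}$, and the vector $\lceil L_{r^m}\rceil\le2L_{r^m}$. Let $\ell_m$ be the resulting vector with index $y=A_i$.

Let $v$ be given by (H2) for the posterior $p_{\hat a_{<i},A_i}$ and the list $N^t\mathbf 1,\ell_1,\dots,\ell_{i-1}$. Because of the rounding, $v$ can be chosen as a Borel function of $(\mathcal H_{i-1},A_i)$ with finitely many values. We bound $\mathbb E\,v(E)$ in two cases.

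- If no $Z_m$ with $m<i$ occurs, then $p_{\hat a_{<i},A_i}=p_{A_{\le i}}$. Given $(\mathcal H_{i-1},A_{\le i})$, the expectation of $v(E)$ is at most $h(p_{A_{\le i}})+\sigma$.
- On $Z_m$, condition on $(\mathcal H_m,A_{\le m})$. The pair $(E,A_i)$ has the law that it has given the values $(\hat a_{<m},A_m)$. These values are good exactly when $A_{\le m}$ is good. If they are good, use $v\le\Lambda\ell_m$ and Lemma 4.4. Otherwise use $v\le\Lambda N^t\mathbf 1$. This gives $\mathbb E[v(E)\mathbf 1_{Z_m}]\le\theta X_m+\Lambda N^t\beta$.

Let $q_i$ be the true posterior of $E$ given $(\mathcal H_{i-1},A_i)$. By the last part of (H2), and since $h>0$,
$$\mathbb E\,L_{q_i}(E)\le\mathbb E\,v(E)\le\mathbb E\,h(p_{A_{\le i}})+\sigma+\theta\sum_{m<i}X_m+n\Lambda N^t\beta.\tag{4.9}$$

Trader $i$ can report $q_i$ at her first trade and leave the price unchanged at all her later trades. Her equilibrium payoff is therefore at least
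$$\mathbb E\,L_{r^{i-1}}(E)-\mathbb E\,L_{r^i}(E)+D_i-\theta\sum_mX_m-\big(\varepsilon+\sigma+n\Lambda N^t\beta\big).$$

*Adding up.* The payoffs sum to $\mathbb E\,L_{r^0}(E)-\mathbb E\,L_{r^{n'}}(E)$. Hence
$$\sum_iD_i\le n\theta\sum_mX_m+n\big(\varepsilon+\sigma+n\Lambda N^t\beta\big).$$
By (4.7) and (4.8), the first term on the right is at most $\frac12\sum_mD_m$. □

## 4.4 A Prior-Free Rule

For a report $r$, define
$$\tilde r=\frac{r+N^{-2}\mathbf 1}{1+1/N},\qquad \ell_r=w_{\tilde r}^{-t},\qquad L^t_r=\ell_r+N^{-2}\langle\ell_r,\mathbf 1\rangle\mathbf 1.$$
This is the pseudospherical rule with exponent $1/(1+t)$, smoothed to make it bounded. We have $\langle L^t_r,q\rangle=(1+1/N)\langle\ell_r,\tilde q\rangle$, so (4.1) shows that it is strictly proper. Since $w_{\tilde r}\ge1/(2N^3)$, its losses lie in $[1,4d^{3tk}]$.

**Theorem 4.7.** *Let $P$ be regular with $J(P)>0$. There are positive constants $c,\Gamma,t_0,k_0$, depending only on $P$, with the following property. If $k\ge k_0$ and $\Gamma(\ln k)/k\le t\le t_0$, then under $L^t$ every $\varepsilon$-equilibrium of every trading order has delay at most*
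$$e^{-ck}+\Gamma d^{tk}\sqrt{\varepsilon/t}.$$
*In particular, $\mathrm{Del}(L^t)\le e^{-ck}$.*

The choice $t=(\ln k)^2/k$ works for every such $P$ once $k$ is large. It uses no knowledge of the prior, the signals, or the number of traders. The choice $t=\Gamma(\ln k)/k$ makes the market maker's worst-case loss polynomial in $k$.

*Proof.* By (4.2) and Lemma 4.3, (H1) holds with $h=R$ and $\eta=c_0t$.

For (H2), take $\ell$ from Lemma 4.2 with $\gamma=e^{-\alpha k/2}$, and set $v=\ell+N^{-2}\langle\ell,\mathbf 1\rangle\mathbf 1$. Then
$$\langle v,q\rangle\ge(1+1/N)R(\tilde q)=\langle L^t_q,q\rangle.$$
Put $\Lambda_0=n^2e^{\alpha tk/2}$. We have $\ell\le\Lambda_0\ell_j$ for all $j$. In particular, the constant added to $\ell$ is at most $\Lambda_0N^{t-1}\le\Lambda_0$. So (H2) holds with
$$\Lambda=2\Lambda_0,\qquad\sigma=2e^{-\alpha k/2}N^t+\Lambda_0N^{t-1}.$$

Condition (4.7) now reads $32n^3e^{-\alpha tk/2}\le c_0t$. It holds for large $k$ if $\Gamma\ge4/\alpha$. Each term of $\sigma+n\Lambda N^t\beta$ is a constant times $e^{O(tk)}$ times one of $e^{-\alpha k/2}$, $d^{-k}$ and $\beta$. After decreasing $t_0$, Proposition 4.6 gives
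$$D_m\le2n\varepsilon+e^{-c'k}$$
for some $c'>0$ and all large $k$.

It remains to convert loss into distance. Write $p=p_{A_{\le m}}$ and $r=r^m$. By (4.1) and Pinsker's inequality,
$$D_m\ge\tfrac t2\,\mathbb E\|w_p-w_{\tilde r}\|_1^2.$$
The distributions $p$ and $\tilde r$ are the normalizations of $w_p^{1+t}$ and $w_{\tilde r}^{1+t}$, which have mass at least $N^{-t}$. Since $u\mapsto u^{1+t}$ is 2-Lipschitz on $[0,1]$,
$$\mathrm{TV}(p,\tilde r)\le2N^t\|w_p-w_{\tilde r}\|_1.$$
Also $\mathrm{TV}(r,\tilde r)\le1/N$. Therefore
$$\mathbb E\,\mathrm{TV}(r,p)\le2d^{tk}\sqrt{2D_m/t}+d^{-k}.$$
Decreasing $t_0$ below $c'/(4\ln d)$ and adjusting the constants completes the proof. □

## 4.5 Zero Delay and Strong Substitutes

The bound above has two sources of error: values that are not good, and the cost $\sigma$ of hedging. In a mask-free structure the first is absent. We remove the second by charging a small premium at every subset posterior, whether or not the trader hedges.

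**Theorem 4.8.** *Let $P$ be regular and mask-free. For every large $k$ there is a rule $L$ on $P^k$, depending on $P$, such that every $\varepsilon$-equilibrium of every order satisfies*
$$\sum_m\mathbb E\|r^m-p_{A_{\le m}}\|_2^2\le2n\varepsilon.$$
*Thus $\mathrm{Del}(L)=0$, and every Nash equilibrium is all-rush.*

*If $P$ is also separated, $L$ can be chosen so that every order has a Nash equilibrium in which each trader $m$ reports $p_{A_{\le m}}$ on arrival and never moves the price again.*

Together with Theorem 3.3, this shows that a separated structure admits zero delay on some bundle if and only if it is mask-free.

*Proof.* Fix $t=t_0$, $\zeta=c_0t/2$ and $\Lambda_0=4n^2/\zeta$. None of these depends on $k$. Define the compact convex set
$$M=\big\{\ell\in K:\ \ell\le\Lambda_0N^t\mathbf 1,\ \ \langle\ell,p\rangle\ge(1+\zeta)R(p)\text{ for all }p\in\mathcal F\big\}.$$

Take $p\in\mathcal F$ and a list as in (H2). Apply Lemma 4.2 with $\gamma=\zeta/2$, and multiply the result by a factor in $[1,1+\zeta]$. We obtain $\ell\in K$ with
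$$\langle\ell,p\rangle=(1+\zeta)R(p),\qquad\ell\le\Lambda_0\ell_j\ \text{ for all }j.\tag{4.10}$$
By Lemma 4.3, $\langle\ell,q\rangle>(1+2\zeta)R(q)$ for every other $q\in\mathcal F$. So $\ell\in M$, and $\ell$ minimizes $\langle\cdot,p\rangle$ over $M$.

For each report $r$, let $\ell_r$ minimize $\langle\cdot,r\rangle$ over $M$. Any Borel selection will do, such as the minimizer of least Euclidean norm. Let $B_r(e)=\|r-\delta_e\|_2^2$ be the Brier loss, and set
$$L_r=\ell_r+B_r.$$
Then $\langle L_r,q\rangle-\langle L_q,q\rangle\ge\|r-q\|_2^2$, so $L$ is strictly proper. Take
$$h(p)=\langle L_p,p\rangle=(1+\zeta)R(p)+1-\|p\|_2^2\le3R(p),\qquad \eta=\zeta/3.$$

If $r$ fits $p$, then $\langle\ell_r,p\rangle\le(1+\zeta)R(p)+\eta h(p)\le(1+2\zeta)R(p)$. So Lemma 4.3 gives (H1). With $\ell$ as in (4.10), the vector $v=\ell+B_p$ gives (H2), with $\sigma=0$ and $\Lambda=\Lambda_0+2$.

Condition (4.7) holds for large $k$, and $\beta=0$. The stated bound follows from Proposition 4.6, because $D_m\ge\mathbb E\|r^m-p_{A_{\le m}}\|_2^2$. Appendix A.3 selects the minimizers at $\mathcal F$ so that honest trading is an equilibrium. □

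Strong substitutes also allow several signals to be garbled jointly, so they require the absence of joint masks.

**Theorem 4.9.** *For separated $P$, the following are equivalent.*

1. *For some $k$, some rule makes the signals of $P^k$ strong substitutes.*
2. *For all large $k$, some rule does so.*
3. *For every $i$ and every distribution $\mu$ on the values of $A_{[n]\setminus i}$, the variables $E$ and $A_i$ are dependent under $\sum_x\mu(x)P(\cdot,\cdot\mid A_{[n]\setminus i}=x)$.*

*For $n=2$, (3) implies (2) for every regular $P$.*

*Proof.* Clearly (2) implies (1).

Suppose that $\mu$ violates (3). In $P^k$, given $A_{[n]\setminus i}=x$, let $U$ be a blank symbol with probability $\delta\mu^{\otimes k}(x)/P^k(x)$, where $\delta>0$ is small. Otherwise let $U=x$. The signal $A_i$ has no value after the blank, and positive value after every $x$. So (2.1) fails for every rule, and (1) implies (3).

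Assume (3), and let $S,T$ be disjoint and nonempty. Treat $A_S$ and $A_T$ as the signals of two traders. A mask for the triple $(\emptyset,S,T)$ would violate (3) for any $i\in T$, after extending it to $A_{[n]\setminus i}$ by the conditional law given $A_S$. So these triples have no masks, and Lemma 4.4 holds for all of them with common constants $\alpha,t_0$ and with $\beta=0$.

Use these constants in the rule of Theorem 4.8. Let $U$ be a garbling of $A_S$. The proofs of (4.8) and (4.9) do not use equilibrium. They apply to the two merged traders, with history $U$ and price $r^1=p_U$, because separation supplies (R3) for the merged signal. They give
$$-\mathcal V(U,A_T)\le-\mathcal V(A_S,A_T)+\theta X_1,\qquad \theta X_1\le D_1=\mathcal V(A_S)-\mathcal V(U).$$
This is (2.1). For $n=2$ nothing is merged, so regularity suffices. □

In particular, large bundles of the universal complements in Example 3.6 are strong substitutes under a bounded strictly proper rule.

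# Chapter 5. Discussion and Future Work

For one question, the design problem depends on the detailed geometry of the posteriors. For large bundles of a regular structure, it reduces to whether one trader can erase the value of another's signal. Several questions remain.

**Size of the bundle.** Our constants depend on $P$, and the required $k$ may be large when $J(P)$ is small or posteriors are close. Prices are distributions on $d^k$ outcomes, and we make no claim about computational efficiency. It would be useful to find the smallest bundle, and the smallest set of securities, that suffice.

**Dependent questions.** Independence enters through tensorization, separation and concentration. We do not know how much dependence across questions the results tolerate.

**Exact equilibria.** Our upper bounds apply to all exact and approximate equilibria, and approximate equilibria always exist. We prove existence of an exact Nash equilibrium only for the tailored rule in the separated mask-free case. The lower bounds are witnessed by $\varepsilon$-equilibria for every $\varepsilon>0$. Existence of exact equilibria under the prior-free rule remains open.

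# Appendix A. Full Proofs

## A.1 Proof of Lemma 3.2

The members of $C$ report honestly. Each trades once, so this is optimal. By (R3), their reports determine $z=A_C$ up to equivalence. All choices below are the same for equivalent $z$. After any history of reports by $C$ that honest play cannot produce, traders leave the price unchanged.

Let $\nu_z$ be a supporting vector for $\varphi_z$ at $\pi_z$, and put
$$\bar v=\sum_zP(z)\operatorname{vex}\varphi_z(\pi_z).$$
Choose pairwise disjoint countable dense sets $Q_y$ of reports, one for each value $y$ of $A_i$.

*Trader $i$.* For a price $r$ and a tuple $q=(q_y)$ with $q_y\in Q_y$, define a vector $g(r,q)$ by
$$g_x(r,q)=\mathbb E\big[L_r(E)-L_{q_{A_i}}(E)\mid z,x\big].$$
For a bounded proper rule, $\langle L_{p'},p\rangle\to\langle L_p,p\rangle$ as $p'\to p$. Density and properness therefore give, for every distribution $\mu$,
$$\sup_q\langle\mu,g(r,q)\rangle\ge\varphi_z(\mu)\ge\langle\mu,\nu_z\rangle.$$
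By the separating hyperplane theorem, some finite lottery over tuples has expected $g$ at least $\nu_z-\varepsilon/2$ in every coordinate.

Partition the prices into finitely many Borel cells on which $L_r$ varies by at most $\varepsilon/2$. Let $i$ use one such lottery for each cell and report $q_{A_i}$. He then earns at least $\bar v-\varepsilon$, whatever $m$ does.

*Trader $m$.* Given $x$, she draws $u$ with probability $\omega_u\mu_u(x)/\pi_z(x)$ and makes the stated report. At her second trade she reads $y$ from the set $Q_y$ containing the price and reports $p_{z,x,y}$. If there is no such set, she leaves the price unchanged.

*Incentives.* Against this strategy, $i$ earns at most $\bar v$, even if he is told $z$ and $u$. So he gains at most $\varepsilon$ by deviating.

Let $W$ be the expected gain from moving the price that $m$ first finds to $p_{A_C,A_m,A_i}$. The two traders together earn at most $W$, with equality in our profile. So $m$ earns at least $W-\bar v$, while any deviation earns at most $W-\bar v+\varepsilon$. □

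## A.2 Proof of Theorem 3.5

Equality of the posteriors given two different events $\{A_S=a_S\}$ imposes a nontrivial polynomial equation on $P$. So almost every $P$ is separated. The remaining conditions are invariant under scaling, so we work with unnormalized positive arrays.

*The inequality holds.* Fix a triple and $z$, and consider the $d\times s_i$ matrices $F_x=P(\cdot,z,x,\cdot)$. The linear map $P\mapsto(F_x)_x$ is surjective.

If there is a mask, some nonzero nonnegative combination of the $F_x$ has rank one. Then one of the $F_x$ is a smooth function of the others, of $s_m-1$ coefficients, and of the $d+s_i-1$ parameters of a rank-one matrix. By hypothesis,
$$(s_m-1)+(d+s_i-1)<ds_i.$$
So such families form a null set, as does its preimage. A finite union over triples and $z$ completes this case.

*The inequality fails.* Choose $m\ne i$ with $(d-1)(s_i-1)\le s_m-1$, and take $C=\emptyset$. Rank-one $d\times s_i$ matrices form a manifold of codimension $(d-1)(s_i-1)$.

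Choose positive rank-one matrices $Y_1,\dots,Y_{s_m}$ with the following property: for each $u$, the tangent space at $Y_u$ and the other $s_m-1$ matrices together span all matrices. For a single $u$ this is possible, because positive rank-one matrices span all matrices. The property is ensured by the nonvanishing of a polynomial in the factors of the matrices. It can therefore be arranged for all $u$ at once.

Take a matrix $W$ with positive entries close to the identity, and define $(F_x)$ by
$$Y_u=\sum_xW_{ux}F_x.$$
The $F_x$ are positive and have the same span as the $Y_u$. Thus the map $w\mapsto\sum_xw_xF_x$ is transverse to the rank-one manifold at each row of $W$. By the implicit function theorem, every family $(F'_x)$ near $(F_x)$ admits a positive $W'$ near $W$ such that each $\sum_xW'_{ux}F'_x$ has rank one.

Since $W'$ is near the identity, there are $c_u>0$ with $\sum_uc_uW'_{ux}=1$ for all $x$. If $(F'_x)$ is the law of $(E,A_m,A_i)$, the garbling
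$$\Pr(U=u\mid A_m=x)=c_uW'_{ux}$$
has $I(E;A_i\mid U)=0$. So $J(P)=0$ on a nonempty open set. □

## A.3 The Honest Equilibrium in Theorem 4.8

*Choosing the rule.* Since $P^k$ is separated, each member of $\mathcal F$ comes from a unique pair $(S,a_S)$. We choose $L_{p_{a_S}}$ by induction on $|S|$.

For each ordered pair of distinct $m,i\in S$, apply Lemma 4.4 to the triple $(S\setminus\{m,i\},m,i)$, the value $a_{S\setminus\{m,i\}}$, and the vector $L_{p_{a_{S\setminus i}}}$. Take the resulting vector with index $a_i$. These vectors and $N^t\mathbf 1$ form a list of length at most $n^2$. Let $\ell_{p_{a_S}}$ be the minimizer (4.10) for this list.

It follows that, for $m\in S$, $i\notin S$, and every $x'$,
$$\mathbb E\big[L_{p_{a_S,A_i}}(E)\mid a_{S\setminus m},A_m=x'\big]\le\theta\,\mathbb E\big[L_{p_{a_S}}(E)\mid a_{S\setminus m},A_m=x'\big].\tag{A.1}$$

*The strategies.* Call a history *conforming* if honest trading produces it for some signal values. At her first trade after a conforming history, a trader reads off those values and reports the posterior given them and her own signal. At all other times she leaves the price unchanged.

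*Deviations.* Fix a trader $m$ and her private randomness. Condition on $A_{<m}=z$ and $A_m=x'$, both of which she knows on arrival. Once she makes the history nonconforming, no one else moves the price and she learns nothing more. There are three cases.

1. She makes the history nonconforming before any further trader arrives. Her payments then telescope to a single report based on $(z,x')$, which is no better than honesty.

2. She first reports $p_{z,x'}$. Until she moves it again, the price is then her true posterior, so later moves gain nothing in expectation.

3. She first reports $p_{z,x}$ with $x\ne x'$, and case 1 does not apply. Let $W=\langle L_{p_{z,x}},p_{z,x'}\rangle$. The report fits $p_{z,x}$, so it does not fit $p_{z,x'}$. Relative to honesty, her first trade therefore loses $W-h(p_{z,x'})\ge\eta W/2$.

   Losses are nonnegative, so her later earnings are at most the loss of the price that stands when she next moves it. That price is $p_{z,x,A_{m+1},\dots,A_j}$ for some $j>m$. By (A.1) and (4.7), her expected later earnings are at most
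$$\sum_{j>m}\mathbb E\big[L_{p_{z,x,A_{m+1},\dots,A_j}}(E)\mid z,x'\big]\le\sum_{j>m}\theta^{j-m}W\le n\theta W\le\frac{\eta W}4.$$

No deviation is profitable. □
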